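# Boundedly many fine-grid solves for regularized parabolic boundary control without second-order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex optimal control problems with a Tikhonov term and constant control bounds, discretized by piecewise constant controls on nested grids. The state and adjoint solvers are black boxes with known maximum norm error bounds for the reduced gradient and its first derivative. We construct a multilevel method that reaches stationarity up to the order of these bounds with a mesh-independent number of solves on the finest grid. No second-order condition, Łojasiewicz inequality or strict complementarity is required. Suppose in addition that the error bounds hold for derivatives of all orders, and that the cost of a solve grows with a larger exponent than the number of control unknowns. Then all solves on all grids together cost as much as boundedly many solves on the finest grid, and the same solver work suffices for approximate global minimization. We verify the assumptions for a finite volume discretization of semilinear parabolic boundary control on the unit cube in $\mathbb R^n$. For smooth nonlinearities, $r$-Hölder data and accuracy $h^r$ with $r<(n+2)/(n+3)$, even the total number of operations for reaching stationarity is linear in the number of space-time cells.

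**Mathematics Subject Classification:** 49M25, 49M41, 65M55, 90C26, 90C60

**Keywords:** Optimal control, multilevel methods, parabolic boundary control, degenerate stationary points, complexity

## 1. Introduction

In this paper we study how many fine-grid PDE solves a nonconvex optimal control problem requires. Ulbrich and Ziems [16] prove global convergence of an adaptive multilevel trust-region method without any second-order condition. Their motivation is the prospect of optimizing at the price of "a few simulation runs on the finest grid", but they prove no bound of this kind. We ask whether this price is attainable when, as in their convergence theory, nothing is assumed about the stationary points.

We consider reduced problems of the form

$$\min\ \hat f(u):=F(u)+\tfrac12\|u\|_2^2\qquad\text{s.t.}\qquad u\in U_{\rm ad}:=\{u\in L^2(\Sigma): u_a\le u\le u_b\},\tag{1}$$

with constants $u_a<u_b$. The objective has been divided by the Tikhonov parameter $\alpha>0$. Our example is the following problem from the class in [16]:

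$$\begin{aligned}&\min\ \tfrac12\|y(T)-y_d\|^2_{L^2(\Omega)}+\tfrac12\|y-y_Q\|^2_{L^2(Q)}+\tfrac\alpha2\|u\|^2_{L^2(\Sigma)}\\ &\text{s.t.}\quad y_t-\Delta y+d(y)=0\ \text{ in }Q,\quad y_n+b(y)=u\ \text{ on }\Sigma,\quad y(0)=y_0,\quad u\in U_{\rm ad},\end{aligned}\tag{2}$$

where $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$.

Multilevel methods that need few solves per grid go back to [7] for linear-quadratic parabolic problems and to [9] for constrained nonlinear ones. These results, like the mesh independence theory in [8], require a nonsingular linearization. The total cost bounds in [12], [17] assume a linearly convergent iteration. The adaptive methods in [1], [16], [18] converge without such assumptions, but come with no mesh-independent bound on the number of solves. The worst-case bounds for the nonconvex multilevel methods in [4], [6] are negative powers of the tolerance, as for a single grid. Example 2.3 shows that degeneracy is a real obstruction for nested iteration, even with exact Hessians.

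Under the a priori error bounds of Section 2 we prove the following (Theorems 4.5 and 4.6).

1. Stationarity up to the discretization error bound is reached with boundedly many solves on the finest grid.
2. If the error bounds hold for sufficiently many derivatives, and a solve has a larger cost exponent than a control vector, then the total solver work is that of boundedly many finest-grid solves. The second condition is typical of boundary control. The same solver work yields an approximate *global* minimizer.
3. Under a further condition on the exponents, the bound for stationarity includes all remaining arithmetic.

To the best of our knowledge, these are the first such bounds that allow arbitrarily degenerate stationary sets.

The method confines the iterates to a neighborhood of a Lipschitz manifold of fixed dimension. Along this manifold it stores local models of the differences between consecutive grids. Near the finest grid these differences are needed only to a fixed relative accuracy, so boundedly many models suffice however long the iteration runs.

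Several ingredients are known. The manifold comes from a Lyapunov–Schmidt reduction of the normal map [13], and our merit function is of the type used in [11]. Frozen fine-grid corrections are standard in multigrid optimization [10]. Approximating level differences with graded accuracy is the principle of multilevel collocation [14], and our models are truncated as in sparse grids [3]. Polynomial approximation on compact sets of functions is studied in [5], at a loss of one order in the width exponent. We avoid such a loss by using models of fixed degree on small pieces of the manifold. The manifold itself is not smooth because of the control bounds, and we treat these separately by one-dimensional tables.

The results are asymptotic. The constants grow at least exponentially with the dimension of a fixed coarse control space, and the method uses a priori bounds instead of a posteriori estimators.

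Section 2 contains the assumptions and the reduction. The method is developed in Section 3 and analyzed in Section 4. Section 5 treats problem (2).

**Notations.** We write $\|\cdot\|_p$ for $L^p$ norms and $(\cdot,\cdot)$ for the $L^2$ product. Generic constants $C,c>0$ do not depend on grid levels or iteration indices. Real arithmetic, comparisons, rounding and array access have unit cost.

## 2. Optimality conditions and discretization

Let $\Sigma$ be a finite measure space and $D:=\{u\in L^\infty(\Sigma):\operatorname{dist}_\infty(u,U_{\rm ad})<1\}$. Fix an integer $q\ge1$.

**Assumption 2.1.** *$F:D\to\mathbb R$ is Fréchet differentiable with $F'(u)v=(G(u),v)$. The map $G:D\to L^\infty(\Sigma)$ is of class $C^q$, with bounded derivatives of orders $0,\dots,q$.*

### 2.1. Optimality conditions

Let $P$ be the pointwise projection onto $[u_a,u_b]$. A control $u\in U_{\rm ad}$ is stationary if and only if the criticality measure

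$$\chi(u):=\|u-P(-G(u))\|_\infty$$

vanishes. With the normal map $N(\psi):=\psi+G(P\psi)$ we have

$$\chi(P\psi)\le\|N(\psi)\|_\infty.\tag{3}$$

### 2.2. Discretized problem

Let $\mathcal T_j$, $j\ge0$, be nested finite partitions of $\Sigma$ into cells of positive measure. Denote by $U_j$ the piecewise constant functions and by $\Pi_j$ the averaging projection onto $U_j$. Set $H_0:=\Pi_0$ and $H_\ell:=\Pi_\ell-\Pi_{\ell-1}$.

A *call on level $j$* consists of one state solve and one adjoint solve, and returns an approximation $G_j(u)$ of $G(u)$. As in [16], the two solvers may be independent, so $G_j$ need not be a gradient.

**Assumption 2.2.** *There are $0<\mu\le\nu$, $0<r\le1$, $\beta\in\{0,1\}$ and $\theta\ge0$ such that the following holds with $\delta_j:=(1+j)^\beta2^{-rj}$.*

**D1** *$\mathcal T_j$ has at most $C2^{\mu j}$ cells.*

**D2** *$G_j\in C^q(D;U_j)$ and $G_j(u)=G_j(\Pi_ju)$. A call on level $j$ with argument in $U_j$ costs at most $CW_j$ operations, where $W_j:=2^{\nu j}$.*

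**D3** *For $0\le m\le q$ there are constants $C_m$ such that*
$$\|(G-G_j)^{(m)}(u)[v_1,\dots,v_m]\|_\infty\le C_m\delta_j\|v_1\|_\infty\cdots\|v_m\|_\infty\qquad\forall u\in D.$$
*If $v_1,\dots,v_m$ lie in the ranges of $H_{\ell_1},\dots,H_{\ell_m}$, the right hand side may be multiplied by $2^{-\theta(\ell_1+\dots+\ell_m)}$.*

For $\theta=0$ the last sentence is void. A positive $\theta$ will only be needed to bound the arithmetic outside the solvers.

**Example 2.3.** Let $\Sigma$ consist of two unit atoms, $U_{\rm ad}=[-2,2]^2$ and $\hat f(u)=\frac14(|u|^2-1)^2$. Let $\hat f_j(u)=\hat f(u)-\delta_j\,\mathbf e_j\cdot u$, where $\mathbf e_j$ alternates between the two unit vectors. The assumptions hold for every $q$.

Apply a trust-region method with exact gradients and Hessians to $\hat f_j$, starting at the minimizer of $\hat f_{j-1}$. By descent, all iterates satisfy $|a|\le C\delta_j^{1/2}$, where $a:=|u|^2-1$. For an accepted step $s$ let $a^+:=|u+s|^2-1$. Positivity of the predicted reduction means

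$$\tfrac14(a^+-|s|^2)^2+\tfrac12a|s|^2<\tfrac14a^2+\delta_j\,\mathbf e_j\cdot s,$$

so $|s|\le C\delta_j^{1/4}$. The component of $\nabla\hat f_j(u)$ orthogonal to $u$ has length $\delta_j|\sin\angle(u,\mathbf e_j)|$, and the initial angle is $\pi/2$. For large $j$, reaching $|\nabla\hat f_j|\le\delta_j/2$ therefore takes at least $c\delta_j^{-1/4}$ steps on level $j$.

### 2.3. Reduction to a fixed coarse grid

Set $e_j:=G_j-G_{j-1}$ and $\Lambda_j:=3\max\{C_0,C_1\}\delta_j$. Since $\delta_{j-1}\le2\delta_j$, both $e_j$ and $e_j'$ are bounded by $\Lambda_j$. Fix $j_0$ such that $\delta_j$ is nonincreasing for $j\ge j_0$ and

$$\sum_{j>j_0}\Lambda_j\le\tfrac1{16}.\tag{4}$$

On level $j_0$ we redefine $e_{j_0}:=G_{j_0}$ and let $\Lambda_{j_0}$ bound this map and its derivative. Then $G=\sum_{j\ge j_0}e_j$. We write

$$\Pi:=\Pi_{j_0},\qquad M:=\dim U_{j_0},\qquad B:=\sum_{j\ge j_0}\Lambda_j.$$

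Note that $M$ does not depend on $q$.

**Proposition 2.4.** *Let Assumptions 2.1 and 2.2 hold.*

(a) *$G$ is Lipschitz continuous on $U_{\rm ad}$ in the $L^2$ norm, with a constant $L_G\ge1$. The map $(I-\Pi)G$ has Lipschitz constant at most $1/8$ in $L^\infty$ and at most $1/4$ in $L^2$.*

(b) *For each $\xi\in U_{j_0}$ the equation*
$$\psi=\xi-(I-\Pi)G(P\psi)\tag{5}$$
*has a unique solution $\psi(\xi)\in L^\infty(\Sigma)$. The maps $\psi(\cdot)$ and $u(\cdot):=P\psi(\cdot)$ are $2$-Lipschitz in $L^\infty$, and*
$$N(\psi(\xi))=R(\xi):=\xi+\Pi G(u(\xi)).$$

(c) *Problem (1) has a global minimizer. Every stationary point equals $u(\xi)$ for some $\xi$ with $R(\xi)=0$ and $\|\xi\|_\infty\le B$.*

*Proof.* (a) By (4), $E:=G-G_{j_0}$ satisfies $\|E'(u)\|\le1/16$ on $L^\infty$. By D2,
$$(I-\Pi)G'=(I-\Pi)E',\qquad G'(I-\Pi)=E'(I-\Pi),$$
so both operators have norm at most $1/8$ on $L^\infty$. Since $G'(u)$ is symmetric, they are adjoint to each other. Hence $(I-\Pi)G'(u)$ has norm at most $1/8$ in $L^1$ as well, and the Riesz–Thorin theorem gives the $L^2$ bound. The same argument applies to $G'(u)$.

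(b) This follows from (a) and the contraction principle.

(c) Since $u-\Pi_ju\perp U_j$, D3 gives $|F(u)-F(\Pi_ju)|\le C\delta_j$ on $U_{\rm ad}$. Thus $F$ is weakly continuous on $U_{\rm ad}$, and a minimizer exists. If $\bar u$ is stationary, then $\psi=-G(\bar u)$ solves (5) for $\xi=-\Pi G(\bar u)$. □

## 3. A multilevel algorithm with stored corrections

### 3.1. Main components of the algorithm

**3.1.1. Basic concept.** Fix the finest level $J>j_0$. We move $\xi$ in steps of length $\delta_J$ along an approximation of $-R(\xi)$. We keep approximations $\tilde e_j\in U_j$ of $e_j(u(\xi))$ with $\|\tilde e_j\|_\infty\le\Lambda_j$, and define

$$w_j:=-(I-\Pi)\tilde e_j,\qquad\tilde\psi:=\xi+\sum_{j_0<j\le J}w_j,\qquad\tilde G:=\sum_{j_0\le j\le J}\tilde e_j,\qquad\tilde R:=\xi+\Pi\tilde G.$$

The fine-grid vectors $\tilde\psi$ and $\tilde G$ are not assembled during the iteration.

For $j_0\le j\le J$ we always write $i:=J-j$, and we set

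$$\omega_j:=(1+i)^{-2},\qquad\sigma_j:=\omega_j2^{-ri},\qquad\rho_j:=\sigma_j^{1/q}.$$

The number $\sigma_j$ is the relative accuracy required on level $j$. Indeed,

$$\delta_j\sigma_j\le\omega_j\delta_J,\qquad\sum_j\omega_j\le2.\tag{6}$$

**3.1.2. Stored models.** Identify $U_{j_0}$ with $\mathbb R^M$ through the cell values. For each level $j$, partition $\mathbb R^M$ into cubes of side $\rho_j$. For each cube we store at most one model of $e_j$.

Let $L_j$ be the least integer $L\ge0$ with $(1+L)^{2q}2^{-(r+\theta)L}\le\sigma_j$. For an anchor $\bar v\in U_j\cap U_{\rm ad}$ consider the polynomial

$$v\mapsto\sum_{m=0}^{q-1}\frac1{m!}\sum_{\substack{0\le\ell_1,\dots,\ell_m\le j\\ \ell_1+\dots+\ell_m\le L_j}}e_j^{(m)}(\bar v)\big[H_{\ell_1}(v-\bar v),\dots,H_{\ell_m}(v-\bar v)\big].\tag{7}$$

Expand each $H_\ell(v-\bar v)$ in the indicator functions of the cells of $\mathcal T_\ell$. Then (7) is determined by the vectors $e_j^{(m)}(\bar v)[1_{K_1},\dots,1_{K_m}]\in U_j$. Let $A_j$ be their number.

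We replace each vector by the corresponding mixed forward difference quotient with increment $\sigma_j/(2qA_j)$. All evaluation points lie in $D\cap U_j$. The resulting polynomial is the *model* $\mathcal M_{j,\bar v}$. Building it takes at most $2^qA_j$ calls on level $j$ and, if $j>j_0$, as many on level $j-1$.

**3.1.3. Projection tables.** The models need coarse averages of $P\tilde\psi$, which we want to obtain without visiting the finest grid. For $K\in\mathcal T_j$ define

$$p_K(z):=\frac1{|K|}\int_KP\Big(z+\sum_{j<l\le J}w_l\Big),\qquad z\in\mathbb R.$$

Then $p_K=P$ on level $J$. For $j<J$,

$$p_K(z)=\sum_{K'\in\mathcal T_{j+1},\,K'\subset K}\frac{|K'|}{|K|}\,p_{K'}\big(z+w_{j+1}|_{K'}\big).\tag{8}$$

Let $a_j:=2\sum_{l>j}\Lambda_l\le C\delta_j$. In each of the windows $[u_a-a_j,u_a+a_j]$ and $[u_b-a_j,u_b+a_j]$ choose equidistant nodes, including the end points, with spacing at most $\omega_j\delta_J$. By (6), $C/\sigma_j$ nodes suffice.

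We set $\tilde p_K:=P$ on level $J$. On a level $j<J$, the *table* of $K$ contains for every node $z$ the right hand side of (8), computed with $\tilde p_{K'}$, minus $P(z)$. For arbitrary $z$, the value $\tilde p_K(z)$ is $P(z)$ plus the entry at the nearest node. The tables on level $j$ depend only on the $w_l$ with $l>j$.

**3.1.4. Update periods.** Level $j$ is updated every $\pi_j$ iterations. Here $\pi_{j_0}:=1$, and for $j>j_0$ the period $\pi_j$ is the largest power of two not exceeding $\max\{1,\omega_j/\delta_j\}$. Thus $\pi_j$ divides $\pi_{j+1}$.

### 3.2. Statement of the algorithm

**Algorithm 3.1.** Multilevel method with stored corrections

**S0** *Choose $\kappa\ge1$. Set $\xi_0:=0$ and $\psi^{j_0}:=0$, and compute $\psi^l:=-(I-\Pi)G_l(P\psi^{l-1})$ for $j_0<l<J$. Set $\tilde e_j:=e_j(P\psi^{J-1})$ for $j_0\le j\le J$, and build all tables.*

*For $k=0,1,2,\dots$*

**S1** *Let $l\le J$ be the largest level such that $\pi_l$ divides $k$. Define $v\in U_l$ by*
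$$v|_K:=P\Big(\tilde p_K\Big(\big(\xi_k+\textstyle\sum_{j_0<j\le l}w_j\big)\big|_K\Big)\Big),\qquad K\in\mathcal T_l.$$

**S2** *For $j=j_0,\dots,l$ take the level $j$ model of the cube containing $\xi_k$. If there is none, build it with anchor $\Pi_jv$. Let $\tilde e_j$ be its value at $\Pi_jv$, truncated pointwise to $[-\Lambda_j,\Lambda_j]$.*

**S3** *Update $w_j$ for $j\le l$ and the changed terms of $\tilde R$. Rebuild the tables on levels $l-1,\dots,j_0$.*

**S4** *If $\|\tilde R\|_\infty\le\kappa\delta_J$, stop and return $P\tilde\psi$.*

**S5** *Set $\xi_{k+1}:=\xi_k-s_k\tilde R$ with $s_k:=\delta_J/\|\tilde R\|_\infty$.*

## 4. Convergence and complexity analysis

Assumptions 2.1 and 2.2 are in force in this section. We set

$$\gamma:=\frac{\mu r}{r+\theta}\le\mu.$$

### 4.1. Accuracy of tables and models

**Lemma 4.1.** *In S1 we have $\|v-\Pi_lP\tilde\psi\|_\infty\le2\delta_J$ and $\|H_\ell v\|_\infty\le C\delta_\ell$ for all $\ell$. Rebuilding the tables on level $j$ costs at most $C2^{\mu j}/\sigma_j$ operations.*

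*Proof.* Both $p_K$ and $P$ have slopes in $[0,1]$, so $p_K-P$ is $1$-Lipschitz. Since $\sum_{l>j}\|w_l\|_\infty\le a_j$, this difference is constant on each component of the complement of the two windows. Passing to the nearest node therefore changes it by at most $\omega_j\delta_J$. As (8) is a convex combination, induction from level $J$ downwards gives
$$|\tilde p_K-p_K|\le\sum_j\omega_j\delta_J\le2\delta_J.$$
With $p_K$ in place of $\tilde p_K$, step S1 would produce $\Pi_lP\tilde\psi$ exactly. This proves the first bound.

For $j_0<\ell\le l$ the function $P\tilde\psi$ is within $a_{\ell-1}$ of $P(\xi_k+\sum_{j<\ell}w_j)\in U_{\ell-1}$. Hence $\|H_\ell v\|_\infty\le2a_{\ell-1}+4\delta_J\le C\delta_\ell$. For $\ell\le j_0$ the bound follows from $v\in U_{\rm ad}$, and for $\ell>l$ we have $H_\ell v=0$. The cost follows from (8) and D1. □

**Lemma 4.2.** *We have $A_j\le C(1+i)^C2^{\gamma i}$. Let $v,\bar v\in U_j\cap U_{\rm ad}$ satisfy $\|H_\ell(v-\bar v)\|_\infty\le C\delta_\ell$ for all $\ell$. Then*

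$$\|\mathcal M_{j,\bar v}(v)-e_j(v)\|_\infty\le\begin{cases}\Lambda_j\|v-\bar v\|_\infty,&q=1,\\ C\delta_j\big(\|v-\bar v\|_\infty^q+\sigma_j\big),&q\ge2.\end{cases}$$

*Proof.* By D1, $A_j\le C(1+L_j)^q2^{\mu L_j}$. The minimality of $L_j$ gives $2^{(r+\theta)L_j}\le C(1+L_j)^{2q}/\sigma_j$, and in particular $L_j\le C(1+i)$. This proves the bound on $A_j$.

For $q=1$ the model is the constant $e_j(\bar v)$. Let $q\ge2$. The maps $e_j$ satisfy the estimates of D3 with other constants. This includes $j=j_0$, since $e_{j_0}$ depends only on $\Pi u$. The full Taylor polynomial of degree $q-1$ therefore has error at most $C\delta_j\|v-\bar v\|^q_\infty$.

Since $v-\bar v=\sum_{\ell\le j}H_\ell(v-\bar v)$, the terms omitted in (7) are bounded by

$$C\delta_j\sum_{m<q}\ \sum_{\ell_1+\dots+\ell_m>L_j}\ \prod_{p=1}^m\delta_{\ell_p}2^{-\theta\ell_p}\le C\delta_j(1+L_j)^{2q}2^{-(r+\theta)L_j}\le C\delta_j\sigma_j.$$

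Each difference quotient of order $m<q$ has error at most $C\delta_j\sigma_j/A_j$, by the bound on $e_j^{(m+1)}$. It is multiplied by a bounded product of cell values. These errors add up to at most $C\delta_j\sigma_j$. □

### 4.2. Accuracy along a path

The next lemma does not depend on how the steps are chosen.

**Lemma 4.3.** *There are $J_0$ and $C$ with the following property. Let $J\ge J_0$, and run S0–S3 along any sequence with $\xi_0=0$ and $\|\xi_{k+1}-\xi_k\|_\infty\le\delta_J$. Then after S3 in every iteration,*

$$\|\tilde\psi-\psi(\xi_k)\|_\infty+\|\tilde G-G(u(\xi_k))\|_\infty+\|\tilde R-R(\xi_k)\|_\infty\le C\delta_J.$$

*Proof.* Let $x:=C_*\delta_J$ with a constant $C_*\ge1$ to be fixed, and let $J$ be so large that $C_*^2\delta_J\le1$. Until $C_*$ is fixed, generic constants do not depend on it. We show by induction that

$$\|\tilde\psi-\psi(\xi_k)\|_\infty\le x\quad\text{at the beginning of iteration }k.\tag{9}$$

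After S0 we have $\tilde\psi=\psi^J:=-(I-\Pi)G_J(P\psi^{J-1})$. Proposition 2.4(a) and D3 give
$$\|\psi^l-\psi(0)\|_\infty\le\tfrac18\|\psi^{l-1}-\psi(0)\|_\infty+C\delta_l.$$
Since $\delta_l\le2^{J-l}\delta_J$, (9) holds for $k=0$ if $C_*$ is large.

Assume (9) up to iteration $k$, and fix $j$. Let $k'\le k$ be the last iteration in which level $j$ was updated, and let $v'$ be the argument of the model in that iteration. By Lemma 4.1 and (9),

$$\|v'-\Pi_ju(\xi_{k'})\|_\infty\le x+2\delta_J.$$

The anchor $\bar v$ satisfies the same estimate for an iterate in the same cube. Hence $\|v'-\bar v\|_\infty\le2x+4\delta_J+2\rho_j$.

Lemma 4.2 applies because of Lemma 4.1. We use $\rho_j^q=\sigma_j$ and, for $q\ge2$, $x^q\le\delta_J$. For every $q$ the model error is then at most
$$2\Lambda_jx+C\delta_j(\sigma_j+\delta_J).$$

Now let $\xi\in\{\xi_k,\xi_{k+1}\}$. Then $\|\xi-\xi_{k'}\|_\infty\le\pi_j\delta_J$, and $\delta_j\pi_j\le\omega_j+\delta_j$. The map $e_j=e_j\circ\Pi_j$ is $\Lambda_j$-Lipschitz, and the truncation in S2 does not increase the error. With (6) we obtain, after S3 of iteration $k$,

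$$\|\tilde e_j-e_j(u(\xi))\|_\infty\le3\Lambda_jx+C(\omega_j+\delta_j)\delta_J.\tag{10}$$

By (5), $\psi(\xi)=\xi-\sum_{j>j_0}(I-\Pi)e_j(u(\xi))$. We sum (10) over $j_0<j\le J$, use (4), and bound the levels $j>J$ by $C\delta_J$. This gives

$$\Big\|\xi+\sum_jw_j-\psi(\xi)\Big\|_\infty\le\tfrac38x+C'\delta_J,$$

with $C'$ independent of $C_*$. For $C_*\ge2C'$ the right hand side is at most $x$.

The choice $\xi=\xi_{k+1}$ completes the induction, and $\xi=\xi_k$ gives the asserted bound for $\tilde\psi$. The other two bounds follow by summing (10) over $j_0\le j\le J$. □

### 4.3. Decrease of a merit function

Define $\Phi(\xi):=8L_G^2\hat f(u(\xi))+\|R(\xi)\|_2^2$.

**Lemma 4.4.** *Let $\zeta\in U_{j_0}$, $0<s\le1/(4+2L_G)$ and $\xi^+=\xi-s(R(\xi)+\zeta)$. Then*

$$\Phi(\xi^+)\le\Phi(\xi)-s\big(\|R(\xi)\|_2^2-10L_G^2\|\zeta\|_2^2\big).$$

*Proof.* Write $\psi,u,R$ and $\psi^+,u^+,R^+$ for the values at $\xi$ and $\xi^+$. Set $p:=u^+-u$ and $\tilde R:=R+\zeta$. By (5) and Proposition 2.4(a),
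$$\psi^+-\psi=-s\tilde R+w,\qquad\|w\|_2\le\tfrac14\|p\|_2.$$
The projection satisfies $\|p\|_2^2\le(\psi^+-\psi,p)$. Hence $(\tilde R,p)\le-\frac3{4s}\|p\|_2^2$.

It also satisfies $(\psi^+-u^+,p)\ge0$. Since $G(u)+\psi^+=(1-s)\tilde R-\zeta+w$, we get

$$\begin{aligned}\hat f(u^+)-\hat f(u)&\le(G(u)+u^+,p)+\tfrac{L_G}2\|p\|_2^2\\&\le\big((1-s)\tilde R-\zeta+w,p\big)+\tfrac{L_G}2\|p\|_2^2\\&\le\Big(-\frac1{2s}+1+\frac{L_G}2\Big)\|p\|_2^2+s\|\zeta\|_2^2\ \le\ -\frac{\|p\|_2^2}{4s}+s\|\zeta\|_2^2.\end{aligned}$$

Moreover, $R^+=(1-s)R-s\zeta+\Pi(G(u^+)-G(u))$. By convexity,

$$\|R^+\|_2^2\le(1-s)\|R\|_2^2+2s\|\zeta\|_2^2+\frac{2L_G^2}s\|p\|_2^2.$$

Adding $8L_G^2$ times the first estimate proves the claim. □

### 4.4. Main results

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold. Let $\kappa$ be sufficiently large, independently of $J$, and let $J\ge J_0$.*

(a) *Algorithm 3.1 stops after at most $C\delta_J^{-2}$ iterations. It returns $u\in U_J\cap U_{\rm ad}$ with $\chi(u)\le C\delta_J$.*

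(b) *It makes at most $C(1+i)^C2^{(\gamma+rM/q)i}$ calls on level $J-i$. In particular, the number of calls on the finest level is bounded independently of $J$.*

(c) *If*
$$\gamma+rM/q<\nu,\tag{11}$$
*then all calls together cost at most $CW_J$ operations. If $\mu<\nu$ and the assumptions hold for every $q$, then (11) holds for all large $q$.*

(d) *If (11) holds and*
$$\mu+r\le\nu,\qquad2r+\max\{\gamma,r\}<\nu,\tag{12}$$
*then the whole algorithm performs at most $CW_J$ operations.*

*Proof.* (a) By Lemma 4.3, $\zeta:=\tilde R-R(\xi_k)$ satisfies $\|\zeta\|_\infty\le C\delta_J$ with $C$ independent of $\kappa$. In S5 we have $\|\tilde R\|_\infty>\kappa\delta_J$ and $s_k<1/\kappa$. All norms on $U_{j_0}$ are equivalent. For large $\kappa$, Lemma 4.4 therefore yields

$$\Phi(\xi_k)-\Phi(\xi_{k+1})\ge cs_k\|\tilde R\|_\infty^2\ge c\delta_J^2.$$

Since $\Phi$ is bounded below, the iteration bound follows. At termination, Lemma 4.3 and the Lipschitz continuity of $N$ give
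$$\|N(\tilde\psi)\|_\infty\le\|R(\xi_k)\|_\infty+C\delta_J\le C\delta_J.$$
Now apply (3).

(b) We have $\xi_{k+1}=(1-s_k)\xi_k-s_k\Pi\tilde G$ and $\|\tilde G\|_\infty\le B$. Hence $\|\xi_k\|_\infty\le B$ for all $k$. At most $C\rho_j^{-M}=C\sigma_j^{-M/q}$ models are therefore built on level $j$. Each takes at most $CA_j$ calls on levels $j$ and $j-1$. Step S0 needs at most two calls per level, and there are no other calls. The claim follows from Lemma 4.2.

(c) Multiply the bound in (b) by $W_{J-i}=2^{-\nu i}W_J$ and sum over $i$. The last assertion holds because $\gamma\le\mu$ and $M$ is independent of $q$.

(d) Forming the difference quotients and allocating an array indexed by the cubes is covered by the bound in (c). By (a), the number of updates of level $j$ is at most

$$1+\frac{C}{\delta_J^2\pi_j}\le C(1+i)^2\,2^{rj+2ri}.$$

We charge to each update the vector operations on level $j$, one model evaluation, and the tables on level $j-1$ if $j>j_0$. By Lemmas 4.1 and 4.2 this costs at most
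$$C2^{\mu j}(A_j+1/\sigma_j)\le C(1+i)^C2^{\mu j+\max\{\gamma,r\}i}.$$
The total is at most

$$C\sum_{i+j=J}(1+i)^C\,2^{(\mu+r)j}\,2^{(2r+\max\{\gamma,r\})i},\tag{13}$$

which is bounded by $C2^{\nu J}$ under (12). □

The bound in (b) does not involve the number of iterations. We can therefore search the whole manifold with the same solver work.

**Theorem 4.6.** *Let Assumptions 2.1 and 2.2 hold and let $J\ge J_0$. With the numbers of calls in Theorem 4.5(b), one can compute $u\in U_J\cap U_{\rm ad}$ such that*

$$\chi(u)\le C\delta_J,\qquad\hat f(u)\le\min_{U_{\rm ad}}\hat f+C\delta_J.$$

*Under (11) the calls cost at most $CW_J$ operations. The remaining arithmetic is polynomial in $2^J$, with an exponent depending on $M$.*

*Proof.* Let $\Xi:=\{\xi\in\delta_J\mathbb Z^M:\|\xi\|_\infty\le B\}$. Run S0–S3 along a lattice path of length at most $2|\Xi|$ that starts at $0$ and visits all of $\Xi$. The count in Theorem 4.5(b) is unchanged.

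At each node record $u_\xi:=P\tilde\psi$, $G_\xi:=\tilde G$ and $R_\xi:=\tilde R$. By Lemma 4.3, neighboring nodes satisfy $\|u_{\xi'}-u_\xi\|_\infty\le C\delta_J$ and

$$\big|\hat f(u_{\xi'})-\hat f(u_\xi)-(G_\xi+u_\xi,u_{\xi'}-u_\xi)\big|\le C\delta_J^2.$$

Each node is joined to $0$ by at most $C/\delta_J$ edges. Summation along these edges gives all differences $\hat f(u_\xi)-\hat f(u_0)$ with error at most $C\delta_J$.

Among the nodes with $\|R_\xi\|_\infty\le\kappa\delta_J$, choose one with the least computed value, and return $u_\xi$. By Proposition 2.4(c), a global minimizer is $u(\bar\xi)$ with $R(\bar\xi)=0$, and some node lies within $\delta_J$ of $\bar\xi$. For large $\kappa$ this node passes the test, and its objective value is within $C\delta_J$ of the minimum. The bound on $\chi$ follows as before. □

## 5. A semilinear parabolic boundary control problem

We consider (2) with $\Omega=(0,1)^n$, $y_Q\in L^\infty(Q)$ and $y_0,y_d\in C^{0,r}(\overline\Omega)$, where $0<r\le1$. Let $d,b\in C^{q+2}(\mathbb R)$ be nondecreasing.

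For $u\in D$ there is a unique continuous state, bounded uniformly in $u$ [15, Thm. 5.5]. Let $F$ be the tracking part of the objective divided by $\alpha$. Then $G(u)=\lambda|_\Sigma/\alpha$ with the adjoint state $\lambda$ [15, Ch. 5].

### 5.1. Discretization

Let $z=\mathcal K(g,g_\Sigma,g_0)$ solve $z_t-\Delta z=g$, $z_n=g_\Sigma$, $z(0)=g_0$. On level $j$ we use cubic cells of side $h=2^{-j}$ and the time step $\tau=c_0h^2$, where $c_0\le1/(4n)$ and $T/c_0\in\mathbb N$.

Let $\Delta_h$ be the cell-centered difference Laplacian with zero boundary flux. The explicit finite volume scheme is

$$z^0=\bar g_0,\qquad z^{m+1}=z^m+\tau\Delta_hz^m+\tau\bar g^m+\frac\tau h\sum\bar g_\Sigma^m.$$

The sum runs over the boundary faces of a cell. Bars denote averages over the cell or face and, for the sources, over $(m\tau,(m+1)\tau)$. We let $\mathcal K_h(g,g_\Sigma,g_0)$ equal $z^m$ on $[m\tau,(m+1)\tau)\cap[0,T]$, with boundary values taken from the adjacent cell.

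Let $\mathcal K^\flat$ and $\mathcal K_h^\flat$ be the time-reversed operators. Then

$$y=\mathcal K(-d(y),\,u-b(y),\,y_0),\qquad\lambda=\mathcal K^\flat\big(y-y_Q-d'(y)\lambda,\,-b'(y)\lambda,\,y(T)-y_d\big).\tag{14}$$

We define $y_h,\lambda_h$ by the same equations with $\mathcal K_h,\mathcal K_h^\flat$, and set $G_j(u):=\lambda_h|_\Sigma/\alpha$.

The cells of $\mathcal T_j$ are the products of time intervals and boundary faces. We count evaluations of the nonlinearities, their derivatives and the data averages at unit cost. Then D1 and D2 hold with $\mu=n+1$ and $\nu=n+2$.

### 5.2. Verification of the assumptions

Let $\varpi_1(s):=s(1+\log^+(1/s))$.

- For $r<1$ set $\varpi(s):=s^r$ and $\beta:=0$, and fix $\theta\in[0,1-r)$.
- For $r=1$ set $\varpi:=\varpi_1$, $\beta:=1$ and $\theta:=0$.

Then $\delta_j$ is comparable to $\varpi(h)$. Let $C^\varpi$ be the space of functions on $\overline\Omega$ with modulus of continuity $O(\varpi)$. For a function $z$ and its discrete counterpart $z_h$ we write

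$$[z]:=\|z\|_\infty+\frac{\|z-z_h\|_\infty}{\varpi(h)},\qquad[z]_T:=[z]+\|z(T)\|_{C^\varpi}.$$

For solutions, the suprema are taken over $\overline Q$.

**Lemma 5.1.** *Let $z=\mathcal K(g,g_\Sigma,g_0)$ and $z_h=\mathcal K_h(g,g_\Sigma,g_0)$.*

(a) *Both $|z(t,x)|$ and $|z_h(t,x)|$ are at most*
$$\|g_0\|_\infty+C\int_0^t(t-t')^{-1/2}\big(\|g(t')\|_\infty+\|g_\Sigma(t')\|_\infty\big)\,dt'.$$

(b) *$[z]_T\le C(\|g\|_\infty+\|g_\Sigma\|_\infty+\|g_0\|_{C^\varpi})$.*

(c) *If $g=0$, $g_0=0$ and $g_\Sigma$ lies in the range of $H_\ell$, then $[z]_T\le C2^{-\theta\ell}\|g_\Sigma\|_\infty$.*

*Proof.* Even reflection turns both problems into problems on $\mathbb R^n$. The flux becomes a source $2g_\Sigma$ on the hyperplanes $\{x_p\in\mathbb Z\}$. In the scheme it is shared equally by the two adjacent cells.

The continuous kernel is the heat kernel $\Gamma$. The discrete kernel is $h^{-n}\mathsf p_m$, where $\mathsf p_m$ is the $m$-step distribution of the lazy random walk that moves to each neighbor with probability $c_0$. The weighted local limit theorem [2, Thm. 22.1] implies, for $m\ge1$ and $\mathbf k\in\mathbb Z^n$,

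$$|\mathsf p_m(\mathbf k)-h^n\Gamma(m\tau,h\mathbf k)|\le Cm^{-(n+1)/2}(1+|\mathbf k|/\sqrt m)^{-n-2}.$$

Put $\mathcal E(s,x):=s^{-n/2}(1+|x|/\sqrt s)^{-n-2}$, and consider a time lag $s\ge4\tau$. Shifting the arguments of $\Gamma$ by at most $2\tau$ in time and $Ch$ in space changes it by at most $Chs^{-1/2}\mathcal E$. Hence both kernels are bounded by $C\mathcal E$, and their difference is bounded by $Chs^{-1/2}\mathcal E$.

For $s\le T$, the integral of $\mathcal E(s,\cdot)$ is at most $C$ over $\mathbb R^n$ and at most $Cs^{-1/2}$ over the hyperplanes. For $s<4\tau$ the discrete kernel is at most $h^{-n}$ and is supported within distance $Ch$, so it obeys the same integral bounds. Both kernels for the initial data are nonnegative with integral one. This proves (a).

For $g_0=0$ and sources bounded by one, we also obtain

$$\|z-z_h\|_\infty\le C\int_0^T\min\{1,hs^{-1/2}\}\,s^{-1/2}ds\le C\varpi_1(h).\tag{15}$$

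The gradient bound for $\Gamma$ leads to the same integral with $|x-x'|$ in place of $h$. Thus $z(T)$ has modulus of continuity $C\varpi_1$.

For the initial data we subtract $g_0(x)$ under both integrals and use $\varpi(s)\le\varpi(\sqrt t)(1+s/\sqrt t)$. For $t\ge4\tau$ and $\|g_0\|_{C^\varpi}\le1$, the error is at most $Cht^{-1/2}\varpi(\sqrt t)\le C\varpi(h)$. For $t<4\tau$ both solutions are within $C\varpi(h)$ of $g_0(x)$. Convolution preserves the modulus of $g_0$, so (b) follows.

For (c) we may assume $r<1$, $\ell\ge1$ and $\|g_\Sigma\|_\infty=1$. On the levels $j<\ell$ we have $z_h=0$. Therefore (15) on level $\ell-1$ gives $\|z\|_\infty\le C\varpi_1(2^{-\ell})$. It follows that
$$\|z-z_h\|_\infty\le C\varpi_1(\min\{h,2^{-\ell}\})$$
on every level, and that $z(T)$ has modulus of continuity $C\varpi_1(\min\{\cdot,2^{-\ell}\})$. Since $r+\theta<1$, we have $\varpi_1(\min\{s,2^{-\ell}\})\le Cs^r2^{-\theta\ell}$, which proves (c). □

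**Proposition 5.2.** *Assumptions 2.1 and 2.2 hold with the exponents above.*

*Proof.* Let $Y$ bound the exact states. We first modify $d$ and $b$ outside $[-Y-1,Y+1]$ so that they have compact support.

For bounded potentials $c,c_\Sigma$, Lemma 5.1(a) shows that $z\mapsto\mathcal K(cz,c_\Sigma z,0)$ and its discrete version have norm at most $1/2$ with respect to $\sup e^{-Kt}|z(t,x)|$. Here $K$ depends only on the bounds for the potentials. Linear equations with such potentials are thus uniquely solvable and stable in the maximum norm, uniformly in $h$. The implicit function theorem shows that $y,\lambda,y_h,\lambda_h$ are $C^q$ functions of $u$.

Subtracting the two state equations gives a linear equation of this kind for $y-y_h$. Its potentials are difference quotients of $d$ and $b$, and its right hand side is $(\mathcal K-\mathcal K_h)(-d(y),u-b(y),y_0)$. Hence $[y]_T\le C$ by Lemma 5.1(b). In particular, the modification of $d$ and $b$ has no effect for small $h$. On the finitely many remaining levels the unmodified explicit scheme has bounded derivatives on $D$, so these levels only affect the constants.

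Next consider an equation
$$z=z^0+\mathcal K(g-cz,\,g_\Sigma-c_\Sigma z,\,0)$$
and its discrete counterpart, where $[c]+[c_\Sigma]\le C$. Then $z-z_h$ solves the discrete equation with potentials $c_h,c_{\Sigma,h}$ and right hand side

$$z^0-z_h^0+(\mathcal K-\mathcal K_h)(g-cz,\,g_\Sigma-c_\Sigma z,\,0)+\mathcal K_h\big(g-g_h-(c-c_h)z,\ g_\Sigma-g_{\Sigma,h}-(c_\Sigma-c_{\Sigma,h})z,\ 0\big).$$

Stability and Lemma 5.1 give

$$[z]_T\le C\big([z^0]_T+[g]+[g_\Sigma]\big).\tag{16}$$

The same estimate holds without the subscripts $T$, also in reversed time.

We now differentiate (14). The derivative $y'[v]$ solves such an equation with $c=d'(y)$, $c_\Sigma=b'(y)$, zero sources and $z^0=\mathcal K(0,v,0)$.

For $m\ge2$, the derivative $y^{(m)}[v_1,\dots,v_m]$ has the same potentials and $z^0=0$. Its sources are sums of products of a derivative of $d$ or $b$ at $y$ with lower derivatives of $y$. Each direction occurs exactly once in each product. We have $[zz']\le C[z][z']$, and $[\phi(y)]\le C$ for $\phi\in C^1(\mathbb R)$. Induction with (16) therefore yields

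$$\big[y^{(m)}[v_1,\dots,v_m]\big]_T\le C\prod_{p=1}^m[\mathcal K(0,v_p,0)]_T.$$

The same induction applies to $\lambda^{(m)}$, $0\le m\le q$, without the subscript $T$ on the left. Here $z^0$ is $\mathcal K^\flat$ applied to the $m$-th derivative of the terminal value $y(T)-y_d$. The quantity $[z^0]$ is controlled by the preceding estimates and Lemma 5.1(a), (b). The sources involve derivatives of $d$ and $b$ up to order $q+1$, and these are $C^1$.

Assumption 2.1 and D3 now follow from Lemma 5.1(b), (c). □

### 5.3. Complexity

**Theorem 5.3.** *Consider (2) on the unit cube with the data and the discretization above, and let $h=2^{-J}$ be sufficiently small. Set $\varepsilon_h:=h^r$ for $r<1$ and $\varepsilon_h:=h|\log h|$ for $r=1$.*

(a) *If $d,b\in C^3$, Algorithm 3.1 returns an admissible control $u$ with*
$$\|u-P(-\lambda(u)/\alpha)\|_{L^\infty(\Sigma)}\le C\varepsilon_h$$
*after at most $C$ state and adjoint solves on the finest grid.*

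(b) *If $d,b\in C^\infty$ and $q>M$, then the solves on all grids together cost $O(h^{-n-2})$ operations. The same solver work suffices to find such a control whose objective value is within $C\varepsilon_h$ of the global minimum.*

(c) *If moreover $r<(n+2)/(n+3)$ and $\theta$ is close to $1-r$, then Algorithm 3.1 performs $O(h^{-n-2})$ operations in total.*

*Proof.* We apply Proposition 5.2 and Theorems 4.5 and 4.6. For (a) take $q=1$. In (b) we have $\gamma\le n+1$ and $rM/q<1$, so (11) holds. For (c) note that $\mu+r\le\nu$ and $\gamma\ge r$, and that $2r+\gamma\to(n+3)r<n+2$ as $\theta\to1-r$. Hence (12) holds. □

**Remark 5.4.** For $n\ge2$ and $r<1$, the order of the gradient error cannot be improved on these grids. For $y_d(x)=|x|^r$, the function $\lambda(T)=y(T)-y_d$ oscillates by at least $ch^r$ on a boundary face at the origin when $h$ is small. Hence $\operatorname{dist}_\infty(G(u),U_J)\ge ch^r$.

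The radiation law $b(y)=y^3|y|$ of the test problem in [16] is $C^3$. Part (a) therefore covers that problem with the present discretization.

## 6. Conclusions

Under Assumptions 2.1 and 2.2, degeneracy can make an optimization method take many steps, but it does not force many solves on the finest grid. For the smooth boundary control problems of Section 5, the complete solver work is that of boundedly many finest-grid simulations, even for approximate global minimization.

For $r\ge(n+2)/(n+3)$, our bound (13) on the remaining arithmetic exceeds the cost of one simulation, and we do not know whether this can be avoided. The extension to higher order discretizations and to the adaptive grids of [16] also remains open.
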